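# The Cost of the Markov Release Restriction in Location Trace Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Li, Tandon and Li make online location trace privacy tractable in two ways. A mechanism may remember only the previous location and report, and its leakage is replaced by a one-step upper bound. We determine how much each simplification can cost. Consider a Markov trace of length $T$ on $N$ locations, a metric distortion and a budget on total distortion. Let $I$ be the least mutual information leakage of any offline mechanism, and let $K=\min\{\sqrt{TI},I/\varepsilon\}$ for $0\le\varepsilon\le1$. With $1+\varepsilon$ times the budget, some mechanism with one step of memory leaks $O(K\log(eNT/K)+\log N)$. At $\varepsilon=0$ a memoryless mechanism suffices. Conversely, for every fixed window length and all small $\varepsilon$, we construct chains in the Euclidean plane on which every mechanism with that window leaks $\Omega(K)$. In particular, at equal distortion the restriction can raise a bounded online leakage to $\Omega(\sqrt T)$. The one-step bound has a sharp threshold at distortion factor 2. At factor $2+\varepsilon$, a polynomial-size linear program makes it $O(K\log(eNT/K))$. At every factor in $[1,2)$, there is a star metric on which it is $\Omega(T)$ although the optimal leakage is bounded.**

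***Index Terms*—Location trace privacy, mutual information, Markov release, finite memory, lower bounds, rate-distortion theory.**

## I. Introduction

A user of a location-based service reports her position many times, and consecutive positions are correlated. If she perturbs each one independently, the provider can average the noise away. A location privacy protection mechanism (LPPM) can prevent this by coordinating its reports, but coordination takes memory, and the table describing a general mechanism grows exponentially with the trace length.

Zhang, Li, Tandon and Li [1] therefore impose a *Markov release restriction*: each report depends only on the current location, the previous location and the previous report. They design mechanisms by minimizing a one-step upper bound on leakage. From their experiments they suggest that this may capture all the correlation in a first-order mobility model. We ask how much it can lose.

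### A. Related work

Oya et al. [2] optimize mechanisms for a single location, which act on a trace without memory. Erdemir et al. [3] show that an optimal trace mechanism needs only the last two locations and the entire report history. They improve on [1] numerically, but do not bound the gap. Tanaka et al. [4] study one-step objectives under the name transfer entropy. They note that the joint minimization is nonconvex in general and give an algorithm that finds stationary points.

In source coding, memoryless quantizers are optimal among causal codes for independent sources [5] and asymptotically at high resolution [6]. For squared error, the loss against Shannon's bound is at most a constant per sample [7], with sharper bounds for Gaussian sources [8]. A constant per sample says little about a highly correlated trace, whose optimal leakage per report is near zero. For Markov sources, the loss of sliding-window codes is known to vanish as the window grows, under various conditions [9], [10]. We know of no earlier matching bounds on the loss of a *fixed* window in terms of the optimal leakage.

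Several of our tools are borrowed. Correlated sampling appears in [11], and the exponential race in [12]. Our crossing estimate adapts the forward-backward martingale method of [13], [14] and the relation between level crossings and truncated variation [15]. Decoys that follow the user's mobility model appear in [16], and the factor 2 for a posterior sample is familiar from [17]. Our planar lower bound is modeled on the van Trees inequality [18].

### B. Contributions

- For every Markov chain and metric, under a total distortion budget, we bound the loss of the best Markov release against the *offline* optimum (Theorem 1). In particular, an optimal leakage rate $R$ becomes at most about $\sqrt R$ with no memory at all.
- For small distortion slack, we prove a lower bound that matches up to a logarithm (Theorem 2). It holds in the plane, against the *online* optimum, for all randomized time-varying mechanisms with a fixed window.
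- Over general metrics, we show that 2 is the least distortion factor at which the one-step bound of [1] can be guaranteed to vanish per report when the optimal leakage does (Theorem 3).

Sections II and III give the model and preliminaries. Section IV states the results, Section V constructs the mechanisms, and Section VI describes the hard instances. Section VII concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. Location Trace and Threat Model

The locations form a metric space $(\mathcal X,d)$ with $N\ge2$ points. The true trace $\boldsymbol L=(L_1,\dots,L_T)$ is a Markov chain with initial law $p_1$ and transition matrix $M$. The released trace $\boldsymbol U$ also lies in $\mathcal X^T$. We write $L_s^t=(L_s,\dots,L_t)$ and $L^t=L_1^t$, and treat $L_t,U_t$ as constants for $t\le0$. The provider knows the mobility model and the mechanism.

### B. Release Mechanisms

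An *offline* mechanism is any kernel $q(\boldsymbol u|\boldsymbol l)$. An *online* mechanism draws $U_t$ from a table $q_t(u_t|l^t,u^{t-1})$ using fresh randomness. It has *window $k$* if its tables have the form $q_t(u_t|l_{t-k}^t,u_{t-k}^{t-1})$. Window 0 is memoryless release, and window 1 is the Markov release of [1].

### C. Privacy and Utility Metrics

Leakage is $I(\boldsymbol L;\boldsymbol U)$, in nats. Distortion is $\sum_t\mathbb E\,d(L_t,U_t)$. The least leakages at distortion at most $D$ in the three classes are
$$\mathcal L_{\rm off}(D)\le\mathcal L_{\rm on}(D)\le\mathcal L_k(D).$$

If a process $S_t$ is drawn from tables $q_t(s_t|l_t,l_{t-1},s_{t-1})$, the chain rule and $H(S_t|S^{t-1})\le H(S_t|S_{t-1})$ give the *one-step bound* of [1]:
$$I(\boldsymbol L;\boldsymbol S)\le\sum_{t=1}^T I(L_t,L_{t-1};S_t|S_{t-1}).\tag{1}$$
Let $\mathcal B(D)$ be the minimum of the right side, with $\boldsymbol S=\boldsymbol U$, over window-1 mechanisms of distortion at most $D$.

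All our minima are taken jointly over the $T$ tables, whereas [1] optimizes one table at a time. Lower bounds on $\mathcal L_1$ and $\mathcal B$ therefore apply to the mechanism LPPM\* of [1] and to its bound $\mathcal L^{\rm Markov}_{\rm upper}$, respectively. Our upper bounds concern the best mechanism in the class, which need not be LPPM\*.

## III. Preliminaries

The letter $C$ denotes absolute constants. For $0\le I\le T\log N$, put
$$K_\varepsilon(I)=\min\{\sqrt{TI},\,I/\varepsilon\},\qquad \Phi(K)=K\log\frac{eNT}{K},\qquad \varphi(p)=p\log\frac{eN}{p},$$
with $K_0(I)=\sqrt{TI}$ and $\Phi(0)=\varphi(0)=0$. By Fano's inequality, $H(P|P')\le\varphi(\mathbb P(P\ne P'))$ for random locations $P,P'$. The function $\varphi$ is concave and increasing on $[0,N]$. So for random $p_t\in[0,2]$, $K\le NT$ and $C\ge1$,
$$\mathbb E\sum_tp_t\le CK\quad\Longrightarrow\quad\mathbb E\sum_t\varphi(p_t)\le C\,\Phi(K).\tag{2}$$

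**Exponential race.** Let $\mathcal V=\mathcal X^T$, and write $v[t]$ for the $t$th location of $v\in\mathcal V$. A *seed* $\omega=(\xi_v)_{v\in\mathcal V}$ consists of independent standard exponentials. For a nonzero vector $a\ge0$, say that $v$ *$\mu$-wins* if
$$a(v)/\xi_v>\mu\,a(u)/\xi_u\quad\text{for all }u\ne v.$$
For $\mu\ge1$, let $Z_\mu(a)$ be the $\mu$-winner, or $\bot$ if there is none.

***Lemma 1:*** *Let $\mu\ge1$, let $a,b\ge0$ be nonzero vectors, and let $\pi,\pi'$ be probability vectors. Then*

1. *$\mathbb P(Z_1(a)=v)=a(v)/\|a\|_1$ and $\mathbb P(Z_\mu(\pi)=v)\ge\pi(v)/\mu$;*
2. *$\mathbb P(Z_\mu(a)\ne Z_\mu(b))\le2\mu\|a-b\|_1/\min\{\|a\|_1,\|b\|_1\}$;*
3. *$\mathbb P(Z_1(\pi)=v,\ Z_\mu(\pi')=\bot)\le4(\mu-1)\pi(v)$.*

**Stromquist–Woodall theorem [19].** Given $m$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $m$ intervals has measure $\theta$ under each of them.

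## IV. Privacy-Utility Tradeoff under Markov Release

### A. Actual Leakage

***Theorem 1:*** **Upper bound.** *For every Markov chain, metric and budget $D$, let $I=\mathcal L_{\rm off}(D)$. For $0\le\varepsilon\le1$,*
$$\mathcal L_1((1+\varepsilon)D)\le C\,\Phi(K_\varepsilon(I))+16\log N.$$
*Moreover, a deterministic memoryless mechanism gives*
$$\mathcal L_0(D)\le C\,\Phi(\sqrt{TI})+16\log N.$$

***Theorem 2:*** **Lower bound.** *Let $k\ge0$, let $n$ be a positive multiple of 64, let $J\ge n^2$ be an integer, and let $0\le\varepsilon\le1/(512(k+1))$. There are a Markov chain on $(3k+1)n+1$ points of the Euclidean plane and a budget $D$ such that, for $T=(k+1)J$,*
$$\mathcal L_{\rm on}(D)\le\frac{4300J}{n^2},\qquad \mathcal L_k((1+\varepsilon)D)\ge\frac J{40}\min\Big\{\frac1n,\ \frac1{8(k+1)\varepsilon n^2}\Big\}.$$
*For $k=0$, the same instance also has $\mathcal L_0(2D)\ge J/(2n)$.*

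Fix $k\ge1$ and put $I=4300J/n^2$. The lower bound is then $\Omega(K_\varepsilon(I))$, while Theorem 1 gives $O(K_\varepsilon(I)\log n)$. Both branches of $K_\varepsilon$ are thus tight up to a logarithm. Taking $J=n^2$ and $\varepsilon=0$ gives bounded online leakage against $\Omega(\sqrt T)$ for every window-$k$ mechanism. The constants have not been optimized.

The theorems also show what one step of memory buys in the worst case, ignoring logarithms. With no slack, every fixed window obeys the same square-root law as memoryless release. With constant slack, Markov release is near-optimal, while memoryless release can still lose the square root.

### B. The One-Step Bound

***Theorem 3:*** **Threshold at factor 2.**

*(a) For every Markov chain, metric, budget $D$ and $0\le\varepsilon\le1$,*
$$\mathcal B((2+\varepsilon)D)\le C\,\Phi\big(K_\varepsilon(\mathcal L_{\rm off}(D))\big).$$
*A mechanism meeting this bound is given by a linear program with $TN^3$ variables.*

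*(b) For $0<\delta\le1$, let $m=\lceil6/\delta\rceil$. There is a Markov chain on a star with $m^2+m+1$ points such that, for every even $T$ and $D=T/2$,*
$$\mathcal L_0(D)\le\log m,\qquad\mathcal B((2-\delta)D)\ge\delta^2T/20.$$

***Remark 1:*** In [1] each report has its own budget $D_t$. Theorems 2 and 3 also hold in that formulation, with each budget scaled by the stated factor. Their upper bounds are proved report by report, and their lower bounds use only the sum. For Theorem 1, our proof meets the individual budgets if the tables are drawn at random in advance and made public, with leakage and distortion averaged over the draw. Theorem 2 remains valid for such random tables. For fixed tables, we claim Theorem 1 only under a total budget.

## V. Constructing the Mechanisms

Fix an optimal offline mechanism with output $V\in\mathcal V$. Put $I=I(\boldsymbol L;V)$ and $D_t=\mathbb E\,d(L_t,V[t])$. Let $\pi_{t,x}$ be the law of $V$ given $L_t=x$, chosen arbitrarily if this event is null. Write $\pi_t=\pi_{t,L_t}$, so that $\pi_0$ is the law of $V$.

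### A. Slowing the Posterior

Reporting $Z_1(\pi_t)[t]$ has expected distortion exactly $D_t$. However, the winner changes often when the user lingers near a tie, and each change leaks. We therefore run the race on a vector that follows $\pi_t$ lazily.

***Lemma 2:*** *For $0\le\eta\le1$ there are vectors $a_t$, each a function of $L^t$, with $a_0=\pi_0$ and*
$$e^{-\eta}\pi_t\le a_t\le e^\eta\pi_t,\qquad\mathbb E\sum_{t=1}^T\|a_t-a_{t-1}\|_1\le C\,K_\eta(I).$$

### B. Carrying Memory in a Decoy

A Markov release cannot store $a_t$. It can store one location, and the next lemma lets that location stand in for any slowly changing label $W_t$. Call a process *causal* if its value at time $t$ is a function of $L^t$ and of randomness independent of $\boldsymbol L$.

***Lemma 3:*** *Let $(W_t)_{t\ge0}$ be causal and finite-valued, and put $\kappa_t=\mathbb P(W_t\ne W_{t-1})$. Let $\Gamma_t$ be maps on $\mathcal X$, with $\Gamma_0$ constant, such that $W_t$ and $L_{t+1}$ are independent given $\Gamma_t(L_t)$. Then there is a causal process $P_t\in\mathcal X$ such that, with $S_t=\Gamma_t(P_t)$:*

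1. *$(W_t,P_t)$ has the law of $(W_t,L_t)$;*
2. *$I(L_t;S_t|S_{t-1})\le\varphi(2\kappa_t)$;*
3. *the process $\tilde S$ drawn from the tables $\mathbb P(S_t|L_t,S_{t-1})$ has $(L_t,\tilde S_{t-1},\tilde S_t)$ distributed as $(L_t,S_{t-1},S_t)$.*

### C. The Release Rule

Always reporting the decoy $P_t$ can double the distortion. For Theorem 1 we report it only near ties. Put $\eta=\varepsilon/30$ and $\lambda=e^{2\eta}$, and precompute the following.

1. Draw a seed and hold it fixed. Put $z_t(x)=Z_1(\pi_{t,x})$.
2. Call $x$ *clear* at time $t$ if $Z_{\lambda^2}(\pi_{t,x})\ne\bot$. Call it *good* if both $x$ and the location $z_t(x)[t]$ are clear.
3. Let $\Gamma_t(x)$ be the trace $z_t(x)$ if $x$ is good, and the location $x$ otherwise. Traces and locations count as distinct symbols.
4. Apply Lemma 3 to $W_t=(Z_1(a_t),Z_\lambda(a_t))$.

At time $t$ the mechanism draws the state $\tilde S_t$. It reports $v[t]$ if the state is a trace $v$, and $x$ if the state is a location $x$. We will show that the state can be recovered from the true location and the report, so the mechanism has window 1. This is an existence proof, and we do not claim that the precomputation is efficient.

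## VI. Hard Instances

### A. The Planar Instance

Identify the plane with $\mathbb C$. Put $\zeta=e^{2\pi\mathrm i/n}$ and $r=\max\{1/n,\,8(k+1)\varepsilon\}$, so $r\le1/64$. Let $X_0$ be uniform on $\mathbb Z_n=\{0,\dots,n-1\}$. Let $X_j=X_{j-1}+B_j$ modulo $n$, with independent uniform signs $B_j$.

Round $j=1,\dots,J$ consists of $k$ *errands* followed by one *visit*.

- At errand $s\in\{0,\dots,k-1\}$, occurring at time $t$, the user draws a fresh uniform $F_t\in\{0,1,2\}$ and goes to
$$\exp\Big(2\pi\mathrm i\Big(\frac{F_t}3+\frac{kX_j+s}{3kn}\Big)\Big).$$
- At the visit she goes to $4+r\zeta^{X_j}$.

The set $\mathcal X$ consists of these $3kn+n$ points and the origin $o$, which is never visited. Each position determines $X_j$ and the place in the round, so the trace is a time-homogeneous Markov chain. The budget is 1 per errand and $r/4$ per visit, so $D=J(k+r/4)$.

On errands the budget forces a private mechanism to report $o$ most of the time, which erases its window of reports. On visits it must track the walk.

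### B. The Star Instance

The star has center $o$, edges of length 1, and leaf set $[m]^2\cup[m]$. The user draws a uniform $X\in[m]$ once. At odd times she is at $(X,F_t)$, with $F_t\in[m]$ fresh and uniform. At even times she is at $X$. The budget is 1 at odd times and 0 at even times.

## VII. Conclusion and Future Work

For Markov mobility, metric distortion and a total budget, the worst-case leakage of the best Markov release at small slack $\varepsilon$ is $\min\{\sqrt{TI},I/\varepsilon\}$, up to logarithms. To certify a comparable leakage on all metrics, the one-step bound needs twice the distortion. We leave open the logarithmic gap, the threshold for the one-step bound in the plane, and the analogue of Theorem 1 for fixed tables with individual budgets.

## Appendix

### A. Proof of Lemma 1

*Part 1.* Conditioning on $\xi_v$ shows that, for any $\nu>0$,
$$\mathbb P(v\ \nu\text{-wins})=\frac{a(v)}{a(v)+\nu\sum_{u\ne v}a(u)}.\tag{3}$$
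Both claims follow.

*Part 2.* Increase a single coordinate $a(v)$. Almost surely, $Z_\mu$ changes only if $v$ begins to $\mu$-win or begins to $\mu^{-1}$-win. Both events are monotone in $a(v)$. By (3), the probability of each has derivative at most $\mu/\|a\|_1$. Now move from each of $a$ and $b$ up to their coordinatewise maximum, one coordinate at a time. The total increase is $\|a-b\|_1$.

*Part 3.* Assume $\pi(v)>0$ and $A=\sum_{u\ne v}\pi'(u)>0$, since otherwise the event is empty. Condition on $Z_1(\pi)=v$. Let $h=\min_{u\ne v}\xi_u/\pi'(u)$. If $Z_\mu(\pi')=\bot$, one of two events occurs.

The first is $\xi_v/\pi'(v)\in[h/\mu,\mu h]$. Given the other coordinates, $\xi_v$ is a truncated exponential and has a nonincreasing density. So this event has probability at most $1-\mu^{-2}\le2(\mu-1)$.

The second is that two of the times $\xi_u/\pi'(u)$ with $u\ne v$ lie in $[h,\mu h]$. By memorylessness, $\xi_u=\pi(u)\tau+\xi'_u$ for $u\ne v$, where $\tau$ and the $\xi'_u$ are independent standard exponentials. Given $\tau$, these times are independent with hazard rates at most $\pi'(u)$. So the event has probability at most $(\mu-1)\mathbb E[Ah]$. Finally,
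$$\mathbb P(h>s\mid\tau)=\exp\Big(-\sum_{u\ne v}(\pi'(u)s-\pi(u)\tau)^+\Big)\le e^{-(As-\tau)^+},$$
so $\mathbb E[Ah]\le\mathbb E[\tau+1]=2$. ∎

### B. Proof of Lemma 2

Let $\sigma_t$ be the law of $V$ given $(L_{t-1},L_t)$. The Markov property gives
$$I(V;L_t|L_{t-1})\le I(V;L_t|L^{t-1}),\qquad I(V;L_{t-1}|L_t)\le I(V;L_{t-1}|L_t^T).$$
Applying the chain rule in each direction of time,
$$\sum_t\mathbb E\,\mathrm{KL}(\sigma_t\|\pi_{t-1})\le I,\qquad\sum_t\mathbb E\,\mathrm{KL}(\sigma_t\|\pi_t)\le I.\tag{4}$$
By the Pinsker and Cauchy–Schwarz inequalities, the choice $a_t=\pi_t$ has expected variation at most $\sqrt{8TI}$. It remains to achieve $CI/\eta$ for $\eta>0$.

*1) Reduction to crossings.* Fix $v$, and write $x_t=\pi_t(v)$ and $s_t=\sigma_t(v)$. Then
$$\mathbb E[s_t|L_{t-1}]=x_{t-1},\qquad\mathbb E[s_t|L_t]=x_t.\tag{5}$$
Let $a_t(v)$ be the point of $[e^{-\eta}x_t,e^\eta x_t]$ nearest to $a_{t-1}(v)$. For $y>0$, let $n_y$ count the times $t$ at which exactly one of $a_{t-1}(v),a_t(v)$ exceeds $y$. The variation of $a_t(v)$ is $\int_0^\infty n_y\,dy$.

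An upward passage forces $x_t>e^\eta y$, and a downward passage forces $x_t\le e^{-\eta}y$. Passages alternate, and $a_0(v)=x_0$. Let $\psi$ be the projection onto $\Delta_y=[e^{-\eta}y,e^\eta y]$. It follows that $\psi(x_t)$ changes by at least $(1-e^{-\eta})y\ge\eta y/2$ on each of $n_y$ nonoverlapping time intervals.

*2) Two martingales.* Write $\psi(x_t)-\psi(x_{t-1})=f_t-g_t$, where
$$f_t=\psi(s_t)-\psi(x_{t-1}),\qquad g_t=\psi(s_t)-\psi(x_t).$$
Put $\bar f_t=\mathbb E[f_t|L_{t-1}]$ and $\bar g_t=\mathbb E[g_t|L_t]$. By the Markov property, the $f_t-\bar f_t$ are martingale differences forward in time, and the $g_t-\bar g_t$ are martingale differences backward in time. On each of the $n_y$ intervals, one of the four sequences $f-\bar f$, $g-\bar g$, $\bar f$, $\bar g$ has a sum of modulus at least $w=\eta y/8$.

For a martingale, mark its starting time and then each successive time at which it has moved by at least $w/2$ since the last mark. Every interval $(t,t']$ over which it moves by at least $w$ contains a mark. By orthogonality of increments, the expected number of marks after the first is at most $4/w^2$ times its total variance. Hence
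$$\mathbb E\,n_y\le\frac4{w^2}\sum_t\mathbb E(f_t^2+g_t^2)+\frac1w\sum_t\mathbb E(|\bar f_t|+|\bar g_t|).\tag{6}$$

*3) Integration over levels.* Define
$$G(u)=\sum_t\mathbb E\big[2(s_t-u)^+-(x_{t-1}-u)^+-(x_t-u)^+\big].$$
Up to a constant, $\psi(x)=(x-e^{-\eta}y)^+-(x-e^\eta y)^+$. By (5) and conditional Jensen, $G\ge0$ and the second sum in (6) is at most $G(e^{-\eta}y)+G(e^\eta y)$.

The convex function $\Psi(x)=\int_{\Delta_y}(x-u)^+du$ has the 1-Lipschitz derivative $\psi-e^{-\eta}y$. Therefore
$$(\psi(s)-\psi(x))^2\le2\big[\Psi(s)-\Psi(x)-\Psi'(x)(s-x)\big].$$
The linear terms have mean zero by (5), so the first sum in (6) is at most $2\int_{\Delta_y}G$. Integrating (6) over $y$ gives
$$\int_0^\infty\mathbb E\,n_y\,dy\le\Big(\frac{1024\sinh\eta}{\eta^2}+\frac{16}\eta\Big)\int_0^\infty\frac{G(u)}u\,du.$$
Finally,
$$\int_0^\infty\big[(s-u)^+-(x-u)^+-\mathbf 1_{x>u}(s-x)\big]\frac{du}u=s\log\frac sx-s+x.$$
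By this identity and (5), the sum over $v$ of $\int G(u)\,du/u$ equals the sum of the two left sides in (4). It is therefore at most $2I$. ∎

### C. Proof of Lemma 3

Put $P_0=L_0$ and proceed by induction. Using fresh randomness, draw a proposal $\hat P_t$ from the law of $L_t$ given $\Gamma_{t-1}(L_{t-1})=s$, evaluated at $s=S_{t-1}$. By part 1 at time $t-1$ and the independence hypothesis, $(W_{t-1},\hat P_t)$ has the law of $(W_{t-1},L_t)$.

The laws of $(W_t,\hat P_t)$ and $(W_t,L_t)$ are therefore within total variation $2\kappa_t$. They have the same first marginal. A maximal coupling for each value of $W_t$ gives a kernel that turns $(W_t,\hat P_t)$ into a location $P_t$ satisfying part 1, with
$$\mathbb P(P_t\ne\hat P_t)\le2\kappa_t.\tag{7}$$
Since $\hat P_t$ is independent of $L_t$ given $S_{t-1}$,
$$I(L_t;S_t|S_{t-1})\le I(L_t;P_t|\hat P_t,S_{t-1})\le H(P_t|\hat P_t)\le\varphi(\mathbb P(P_t\ne\hat P_t)).\tag{8}$$
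This proves part 2.

Both $S$ and $\tilde S$ are causal. In both, therefore, $L_t$ is independent of the previous state given $L_{t-1}$. The law of the location-state pair at time $t-1$ and the common table thus determine the law of the triple at time $t$. Part 3 follows by induction, as in [4, Prop. 1]. ∎

### D. Proof of Theorem 1

Fix a seed with no ties, and write $Y_t=Z_1(a_t)$. The bounds $e^{-\eta}\pi_t\le a_t\le e^\eta\pi_t$ give two implications:

- (i) If $L_t$ is clear, then $W_t=(z_t(L_t),z_t(L_t))$.
- (ii) If $Z_\lambda(a_t)\ne\bot$, then $Y_t=z_t(L_t)$.

The hypothesis of Lemma 3 holds. If $\Gamma_t(L_t)$ is a trace, it determines $W_t$ by (i). If it is a location, it equals $L_t$ and the Markov property applies.

*1) The mechanism has window 1.* Let $U_t$ be the report belonging to $S_t$. If $U_t$ is not clear, then $P_t$ is not good, so $S_t=U_t$.

If $U_t$ is clear, then so is $P_t$. By Lemma 3(1), implication (i) also holds almost surely with $P_t$ in place of $L_t$. Together with (ii), this gives
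$$z_t(P_t)=Y_t=z_t(L_t).\tag{9}$$
Hence $S_t=z_t(L_t)$ if $z_t(L_t)[t]$ is clear, and $S_t=U_t$ otherwise.

So $S_t$ is a function of $(L_t,U_t)$. By Lemma 3(3), the same function recovers $\tilde S_t$, and the mechanism of Section V-C has window 1. By (1), it leaks at most $\sum_tc_t(\omega)$, where
$$c_t(\omega)=I(L_t;S_t|S_{t-1})\le\varphi(2\kappa_t(\omega)).$$

*2) Average leakage.* Lemma 1(2) gives $\mathbb E_\omega\kappa_t\le5\,\mathbb E\|a_t-a_{t-1}\|_1$. By Lemma 2 and (2),
$$\mathbb E_\omega\sum_tc_t(\omega)\le C\,\Phi(K_\varepsilon(I)).\tag{10}$$

*3) Average distortion.* If $P_t$ is good, then $U_t=Y_t[t]$ by (9). Otherwise $U_t=P_t$. So
$$d(L_t,U_t)\le d(L_t,Y_t[t])+d(P_t,Y_t[t])\,\mathbf 1\{P_t\text{ not good}\}.$$
By Lemma 3(1), the expected distortion at time $t$ satisfies
$$d_t(\omega)\le\mathbb E\big[d(L_t,Y_t[t])\,(2-\mathbf 1\{L_t\text{ good}\})\big].$$
Now fix the true trace and average over the seed. Lemma 1(1) gives
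$$\mathbb P_\omega(Y_t=v)\le\lambda\pi_t(v).\tag{11}$$
Parts 1 and 3 of that lemma, with $\mu=\lambda^2$ and $\pi'=\pi_{t,v[t]}$, give
$$\mathbb P_\omega(Y_t=v,\ L_t\text{ good})\ge\big(\lambda^{-2}-4(\lambda^2-1)\big)\pi_t(v).$$
Since $\mathbb E\sum_v\pi_t(v)\,d(L_t,v[t])=D_t$ and $\lambda=e^{\varepsilon/15}$,
$$\mathbb E_\omega d_t(\omega)\le\big(2\lambda-\lambda^{-2}+4(\lambda^2-1)\big)D_t\le(1+\varepsilon)D_t.\tag{12}$$
Inequalities (10) and (12) prove the version with public random tables.

*4) Fixing the tables.* Only finitely many points $(\sum_td_t(\omega),\sum_tc_t(\omega))$ occur. Their mean lies on or vertically above a boundary point of their convex hull. So there are seeds $\omega,\omega'$, with weights $\theta$ and $1-\theta$, whose mixture is no larger than the mean in either coordinate.

Spread each of $d_t(\omega),c_t(\omega),d_t(\omega'),c_t(\omega')$ uniformly over $(t-1,t)$. This gives four measures on $[0,T]$. By [19], some union $A$ of at most four intervals contains a fraction $\theta$ of each.

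At time $t$, use the tables of $\omega$ if $(t-1,t)\subset A$, and those of $\omega'$ if $(t-1,t)$ misses $A$. At the remaining times, at most eight, let both state and report be $L_t$. Whenever a run of one seed begins after time 1, draw the state from that seed's $\mathbb P(S_t|L_t)$. This also happens at most eight times.

Within each run, the induction of Lemma 3(3) reproduces that seed's laws. The state is always a function of location and report, so the mechanism has window 1. Its distortion is at most the mixture's. Each exceptional step contributes at most $\log N$ to (1), and the other steps contribute at most the mixture's cost. This proves the first claim.

If $\varepsilon=0$, then $\lambda=1$ and every location is good. By (9), each report is $z_t(L_t)[t]$ for the seed in use, or $L_t$ at a truthful step. This mechanism is deterministic and memoryless. ∎

### E. Proof of Theorem 2

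*1) An online mechanism.* Report $o$ on errands, at distortion 1. Divide the rounds into groups of $(n/32)^2$. In the first round of a group, round $X_j$ to a nearest multiple $\hat x$ of $n/64$. Report $4+r\zeta^{\hat x}$ at every visit of that group.

The expected distortion of a visit is at most $r(\pi/64+(2\pi/n)(n/32))<r/4$. The output entropy is at most $\lceil1024J/n^2\rceil\log64\le4300J/n^2$.

For the lower bound, take any window-$k$ mechanism and write its leakage as $\rho J$. Let $\gamma_j$ be the probability that some errand report of round $j$ differs from $o$. Let $\delta_j$ be the expected distortion of the visit in round $j$. Let $\gamma$ and $\delta$ be their averages over $j$, and let $F$ be the collection of all $F_t$.

*2) Keeping memory costs distortion.* Given $X_j$, an errand position is uniform on an equilateral triangle inscribed in the unit circle. Every location other than $o$ has mean distance at least $2/\sqrt3=1+\Delta$ from its vertices. On the circle this holds because the sum of the three chord lengths is concave between vertices. The visit locations are at distance more than 2.

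Let $\theta$ be the total variation distance between the uniform law and the law of $F_t$ given $(X_j,U_t)$. When $U_t\ne o$, the conditional distortion is at least
$$1+\Delta-\sqrt3\,\theta\ge1+\frac\Delta2-\frac{3\theta^2}{2\Delta}.$$
Pinsker's inequality and $0.154<\Delta$ give
$$\mathbb E\,d(L_t,U_t)\ge1+\tfrac1{13}\mathbb P(U_t\ne o)-5\,I(F_t;X_j,U_t).$$
The $F_t$ are independent of each other and of the walk. So these informations sum to at most $I(F;\boldsymbol U|X_0^J)\le\rho J$. Hence
$$\frac1J\sum_t\mathbb E\,d(L_t,U_t)\ge k+\frac\gamma{13}-5\rho+\delta.\tag{13}$$

*3) Losing memory costs leakage.* Let $\chi(u)$ be the projection of $(u-4)/r$ onto the closed unit disc. Let $t$ be the visit of round $j$, and let $O_j$ be the event that the preceding $k$ reports all equal $o$. Define
$$f_j=\sum_u\chi(u)\,q_t(u|L_{t-k}^t,o,\dots,o),\qquad g_j=\mathbb E[\chi(U_t)\mid U^{t-k-1},O_j],$$
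with $g_j=0$ where the condition is null. Then $f_j$ is a function of $(X_j,F)$, and $g_j$ is a function of the reports of earlier rounds.

On $O_j$ we have $f_j=\mathbb E[\chi(U_t)|L^t,U^{t-1}]$ and $g_j=\mathbb E[\chi(U_t)|U^{t-1}]$. Put $\alpha_j=I(L^t;U_t|U^{t-1})$, so that $\sum_j\alpha_j\le\rho J$. Pinsker's inequality gives $\mathbb E[|f_j-g_j|^2\mathbf 1_{O_j}]\le2\alpha_j$. Also $|\chi(U_t)-\zeta^{X_j}|\le d(L_t,U_t)/r$. Therefore
$$\mathbb E|f_j-g_j|^2\le2\alpha_j+4\gamma_j,\qquad\mathbb E|g_j-\zeta^{X_j}|\le2\gamma_j+\sqrt{2\alpha_j}+\delta_j/r.\tag{14}$$

Next put $\beta_j=I(B_j;\boldsymbol U|X_j,F)$. The reversed walk is Markov, so $\beta_j\le I(X_{j-1};\boldsymbol U|X_j^J,F)$. By the chain rule, $\sum_j\beta_j\le\rho J$. Since $B_j$ is independent of $(X_j,F)$, Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[B_j|X_j,F,\boldsymbol U]\big)^2\le2\beta_j.\tag{15}$$

The same independence gives $\mathbb E[B_jf_j\zeta^{-X_j}]=0$. The sign $B_j$ is also independent of $(X_{j-1},g_j)$. With $m_j=\mathbb E[g_j\zeta^{-X_{j-1}}]$, this yields
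$$\mathbb E[g_j\zeta^{-X_j}]=m_j\cos\frac{2\pi}n,\qquad\mathbb E[B_jg_j\zeta^{-X_j}]=-\mathrm i\,m_j\sin\frac{2\pi}n.$$
The variable $(g_j-f_j)\zeta^{-X_j}$ is a function of $(X_j,F,\boldsymbol U)$. So (14), (15) and Cauchy–Schwarz give
$$\tan\frac{2\pi}n\,\big|\mathbb E[g_j\zeta^{-X_j}]\big|=\big|\mathbb E[B_j(g_j-f_j)\zeta^{-X_j}]\big|\le\sqrt{2\beta_j(2\alpha_j+4\gamma_j)}.$$
Use $|\mathbb E[g_j\zeta^{-X_j}]|\ge1-\mathbb E|g_j-\zeta^{X_j}|$ and average over $j$. By concavity,
$$\frac{2\pi}n\Big(1-2\gamma-\sqrt{2\rho}-\frac\delta r\Big)\le\sqrt{2\rho(2\rho+4\gamma)}.\tag{16}$$
Both (13) and (16) survive averaging over public random tables, as claimed in Remark 1.

*4) Conclusion.* Suppose the distortion is at most $(1+\varepsilon)D$, which is at most $J(k+3r/8)$. We must show $\rho\ge1/(40rn^2)$. This holds if $\rho>r/40$, because $r\ge1/n$.

Otherwise (13) gives $\gamma\le13r/2$ and $\delta\le r/2$. Since $r\le1/64$, the bracket in (16) is at least $1/4$. Thus $(\pi/2n)^2\le53r\rho$, which suffices.

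Finally, let $k=0$ and let the distortion be at most $2D$. Then $\gamma=0$ and $\delta\le r/2$. Either $\rho>1/32$, or (16) gives $\pi/(2n)\le2\rho$. In both cases $\rho\ge1/(2n)$. ∎

### F. Proof of Theorem 3

*Part (a).* The linear program has variables $y_t(l,p,u)\ge0$, the joint law of location, proposal and report. It minimizes $\sum_t\sum_{l,\,p\ne u}y_t(l,p,u)$ subject to
$$\sum_uy_1(l,p,u)=p_1(l)p_1(p),$$
$$\sum_uy_t(l,p,u)=\sum_{l',p',u'}y_{t-1}(l',p',u')M(l',l)M(u',p)\quad(t\ge2),$$
$$\sum_{t,l,p,u}y_t(l,p,u)\,d(l,u)\le(2+\varepsilon)D.$$
For individual budgets, impose the last constraint separately for each $t$.

A feasible point defines a window-1 mechanism. Draw $\hat P_t$ from $M(U_{t-1},\cdot)$, or from $p_1$ if $t=1$. Then draw $U_t$ from $y_t(\cdot|L_t,\hat P_t)$. By induction, $(L_t,\hat P_t,U_t)$ has law $y_t$. The table ignores $L_{t-1}$, so the argument of (8) bounds the right side of (1) by $\sum_t\varphi(\mathbb P(U_t\ne\hat P_t))$. By (2), it suffices to exhibit a feasible point of value at most $CK_\varepsilon(I)$.

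Apply Lemma 3 with $\Gamma_t$ the identity for $t\ge1$ and $W_t=Z_1(a_t)$, now treating the seed as private randomness. The laws of $(L_t,\hat P_t,P_t)$ satisfy the first two constraints. The triangle inequality, Lemma 3(1) and (11) give
$$\mathbb E\,d(L_t,P_t)\le2\,\mathbb E\,d(L_t,W_t[t])\le2\lambda D_t\le(2+\varepsilon)D_t.$$
By (7), Lemma 1(2) and Lemma 2, the value is at most $2\sum_t\kappa_t\le CK_\varepsilon(I)$.

*Part (b).* Reporting $o$ at odd times and the truth at even times has distortion $T/2$ and leakage $\log m$.

Take any window-1 mechanism, and put $b_t=I(L_t,L_{t-1};U_t|U_{t-1})$. Let $t$ be odd. Since $F_t$ is independent of $U_{t-1}$, we have $I(F_t;U_t)\le b_t$. Pinsker's inequality gives $\mathbb P(U_t=L_t)\le1/m+\sqrt{b_t/2}$. Hence
$$\mathbb E\,d(L_t,U_t)\ge2-\mathbb P(U_t=o)-2/m-\sqrt{2b_t}.$$

Under the law $P_{X,U_t}P_{U_{t+1}|U_t}$, the event $\{U_t=o,\ U_{t+1}=X\}$ has probability at most $1/m$. The divergence of the true law from this one is $I(X;U_{t+1}|U_t)\le b_{t+1}$. So
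$$\mathbb E\,d(L_{t+1},U_{t+1})\ge\mathbb P(U_t=o)-1/m-\sqrt{b_{t+1}/2}.$$

The two steps together cost at least $2-3/m-\sqrt{5(b_t+b_{t+1})/2}$. Average over the $T/2$ pairs. A distortion of at most $(2-\delta)T/2$ then forces
$$\sqrt{\frac5T\sum_tb_t}\ge\delta-\frac3m\ge\frac\delta2,$$
so $\sum_tb_t\ge\delta^2T/20$. ∎
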